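# On Conformal Manifold Learning, Unknown Sampling Densities and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of latent coordinates from data that have been mapped into a high-dimensional space by an unknown angle-preserving embedding. The existing guarantee for this problem requires the latent points to be uniform on a convex set, and it provides no rate. We show that neither requirement is needed in latent dimension three or more. If the embedding has Hölder smoothness $\beta\ge2$ and the sample is $\varepsilon$-dense, a polynomial-time algorithm recovers every latent point to within $O(\varepsilon^\beta)$, up to a single Möbius map. No estimator has a smaller order of worst-case error. We also give a local spectral method with error $O(\varepsilon)$ when $\beta\ge4$. It needs only the bottom eigenvectors of one sparse matrix, followed by a quadric fit. Neither method estimates the sampling density. In latent dimension two, recovery up to a Möbius map is impossible.

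## 1. Introduction

A basic task in unsupervised learning is to recover the hidden coordinates that generated a high-dimensional data set. One observes $y_i=f(x_i)\in\mathbb R^D$, where the points $x_i\in\mathbb R^d$ and the map $f$ are both unknown. The task is meaningful only when $f$ is restricted, and a theory should say which restrictions permit recovery and at what accuracy.

Much is known when $f$ preserves lengths. This is the setting of Isomap (Tenenbaum et al., 2000), Hessian eigenmaps (Donoho & Grimes, 2003) and Local Tangent Space Alignment, or LTSA (Zhang & Zha, 2004). For an $\varepsilon$-dense sample from a convex domain, Isomap has error $O(\varepsilon)$ (Arias-Castro et al., 2020). A mesh-based variant attains the optimal order $\varepsilon^2$ (Arias-Castro & Chau, 2020). However, preserving lengths forces the data manifold to be intrinsically flat, which excludes even a piece of a sphere.

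To allow curvature, de Silva & Tenenbaum (2002) posed the problem for *conformal* maps. These preserve angles and stretch lengths by an unknown factor $\lambda(x)$. Their algorithm, C-Isomap, reads $\lambda$ from the spacing of the data, and it is consistent when the $x_i$ are uniform on a convex set. For other sampling densities, it mistakes a sparsely sampled region for a stretched one. The conformally invariant kernels of Berry & Sauer (2016) also take their scale from the sampling density. Conformal eigenmaps (Sha & Saul, 2005) and conformal embedding flows (Ross & Cresswell, 2021) fit angle-preserving maps directly, without a recovery guarantee. To our knowledge, no method has been shown to recover the coordinates under an unknown density, and no rate is known even for uniform sampling.

We resolve both questions for $d\ge3$. In these dimensions Liouville's theorem says that two conformal parametrizations of the same connected manifold differ by a Möbius map. The coordinates are therefore identifiable up to a finite-dimensional group. Our contribution is to compute them from a finite sample at the best possible rate. Table 1 places the results among earlier guarantees. Optimality is over all $\varepsilon$-dense samples, as in Arias-Castro & Chau (2020).

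| Method | Embedding | Domain | Density | Error |
|---|---|---|---|---|
| Isomap | isometric | convex | any | $O(\varepsilon)$ |
| Mesh Isomap | isometric | convex | any | $O(\varepsilon^2)$ |
| C-Isomap | conformal | convex | uniform | $o(1)$ |
| **Theorem 1** | conformal, $\beta\ge4$ | may be nonconvex | any | $O(\varepsilon)$ |
| **Theorems 2 and 3** | conformal, $\beta\ge2$ | may be nonconvex | any | $\Theta(\varepsilon^\beta)$ |

*Table 1. Recovery guarantees. Errors are up to rigid motions in the first two rows, similarities in the third, and Möbius maps in the last two.*

The analysis rests on two observations. First, although the coordinates solve a nonlinear equation, the functions $\lambda$, $\lambda x$ and $\lambda|x|^2$ solve a linear one. Its coefficients can be estimated by local regression, which leads to an eigenproblem. Second, this eigenproblem loses accuracy because it uses an estimate of curvature. The first-order equation for the coordinates needs only the metric. After a suitable reparametrization, the metric of a fitted surface is as accurate as the position of the surface itself.

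## 2. Preliminaries

We first describe the model and the tools shared by the two methods. Proofs are in the appendices.

### 2.1. Assumptions

Fix $d\ge3$, $\beta\ge2$ and $L\ge1$. Write $\ell=\lceil\beta\rceil-1$ and $\eta=\varepsilon^\beta$. We assume the following.

**(A1)** The domain $\Omega\subset B(0,L)\subset\mathbb R^d$ is compact and nonempty. There is a connected set $\Omega_0$ with $B(a,1/L)\subset\Omega$ for all $a\in\Omega_0$. For every $x\in\Omega$, some $a\in\Omega_0$ satisfies $\operatorname{conv}(\{x\}\cup B(a,1/L))\subset\Omega$.

**(A2)** The map $f$ is defined on $\Omega^+=\{x:\operatorname{dist}(x,\Omega)<1/L\}$. Its derivatives of orders $1,\dots,\ell$ are bounded by $L$, and $D^\ell f$ is $(\beta-\ell)$-Hölder with constant $L$. On $\Omega^+$,
$$Df^\top Df=\lambda^2I,\qquad |f(x)-f(x')|\ge|x-x'|/L .$$

**(A3)** The points $x_1,\dots,x_n$ lie in $\Omega$, and every point of $\Omega$ is within $\varepsilon$ of one of them. The observations satisfy $|y_i-f(x_i)|\le\eta$.

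The closure of any bounded connected Lipschitz domain satisfies (A1) for some $L$, so holes and corners are allowed. By (A2), $1/L\le\lambda\le L$. Shrinking the ball in (A1) toward $x$ gives
$$\Omega\cap B(x,R)\ \text{contains a ball of radius } R/(3L^2)\qquad(x\in\Omega,\ R\le1).\tag{1}$$

The constants $C$, $c$ and those in $O(\cdot)$ depend only on $d,\beta,L$. In particular, they do not depend on $D$. We take $\varepsilon$ smaller than such a constant. The algorithms receive the $y_i$ and the parameters $d,\beta,L,\varepsilon$. Running time counts real arithmetic operations, with $d,\beta,L$ fixed.

### 2.2. Möbius maps

We use the classical light cone model. Let $\Lambda=\operatorname{diag}(1,-1,\dots,-1)$ act on $\mathbb R^{d+2}$, and put
$$\nu(x)=\Big(\tfrac{1+|x|^2}2,\ x,\ \tfrac{1-|x|^2}2\Big),\qquad\text{so that}\qquad \nu(x)^\top\Lambda\,\nu(x')=\tfrac12|x-x'|^2 .$$
A matrix $A$ is *Lorentz* if $A^\top\Lambda A=\Lambda$. Each Möbius map $m$ has a Lorentz matrix satisfying $\nu(m(x))=|Dm(x)|\,A\nu(x)$. Up to sign, every Lorentz matrix arises in this way.

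Let $\pi(Z)$ be the vector of the last $d+1$ coordinates of $Z$, scaled to unit length. The zero vector is assigned an arbitrary direction. Then $\iota=\pi\circ\nu$ is inverse stereographic projection onto the sphere $S^d$. Bounded Lorentz matrices induce uniformly bi-Lipschitz Möbius maps of $S^d$.

Our estimators return points $z_i\in S^d$, and their error is
$$\operatorname{err}(z,x)=\inf_m\max_i|m(z_i)-\iota(x_i)|,$$
where $m$ ranges over Möbius maps of $S^d$. Since $\iota$ is bi-Lipschitz on $B(0,2L)$, a small error on the sphere is equivalent to a small Euclidean error.

### 2.3. Local coordinates

Given a radius $r$, let $N_i=\{j:|y_j-y_i|\le3r\}$. Among the vectors $y_j-y_i$ with $j\in N_i$, choose $d$ that span the largest volume. Let the columns of $U$ be an orthonormal basis of their span, and set
$$t_j=U^\top(y_j-y_i),\qquad j\in N_i .$$
These coordinates agree with the latent ones up to a similarity and a small distortion.

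**Lemma 1.** *There are constants $C_0,M_0$ such that the following holds whenever $M_0\varepsilon\le r\le1/M_0$. For each $i$ there are a chart $\chi:B(0,4r)\to\Omega^+$ and a similarity $S(x)=\lambda(x_i)O(x-x_i)$, with $O$ orthogonal, such that $F=f\circ\chi$ has these properties.*

*(a) $U^\top(F(t)-y_i)=t$. The maps $\chi$ and $F$ obey the derivative and Hölder bounds of (A2) with constant $C_0$.*

*(b) $|D(S\circ\chi)-I|+|DF-U|\le C_0r$ and $|S(\chi(0))|\le C_0\eta$.*

*(c) $|\chi(t_j)-x_j|+|F(t_j)-y_j|\le C_0\eta$ for $j\in N_i$.*

*(d) If $|t|\le2r$ and $|\chi(t)-x_j|\le2\varepsilon$, then $j\in N_i$ and $|t_j-t|\le3L\varepsilon$.*

### 2.4. Local regression

The next lemma is the standard stability estimate for local polynomial fits. It applies at the boundary as well as in the interior.

**Lemma 2.** *Fix a degree $k$ and $\kappa>0$. There is $c>0$ with the following property. Let $\mathcal T\subset B(a,R)$ be $cR$-dense in a ball of radius $\kappa R$ contained in $B(a,R)$. Then every vector-valued polynomial $p$ of degree at most $k$ satisfies*
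$$\sup_{B(a,R)}|D^jp|\le CR^{-j}\max_{\mathcal T}|p|,\qquad j\ge0 .$$
*Suppose also that $\mathcal T$ has bounded cardinality, and that $F$ has bounded derivatives and Hölder constant for a smoothness $\alpha\in(k,k+1]$ with $\alpha\ge2$. Then the degree-$k$ least squares fit $p$ to responses $F(t)+O(R^\alpha)$, $t\in\mathcal T$, satisfies $|D^j(p-F)|\le CR^{\alpha-j}$ on $B(a,R)$ for $j=0,1,2$.*

Here the constants also depend on $k$, $\kappa$ and the stated bounds. When $\alpha=2$, second derivatives are understood almost everywhere.

We join local fits with a partition of unity. Fix a smooth $\omega\ge0$ that equals one on $B(0,1)$ and vanishes outside $B(0,2)$. For a collection of points $a$ that is $c\varepsilon$-separated and $\varepsilon$-dense in a set, put
$$\theta_a(x)=\omega\big(\tfrac{x-a}\varepsilon\big)\Big/\sum_{a'}\omega\big(\tfrac{x-a'}\varepsilon\big).\tag{2}$$
On that set, these functions sum to one, have bounded overlap, and satisfy $|D^j\theta_a|\le C\varepsilon^{-j}$ for $j\le2$.

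### 2.5. Infinitesimal rigidity

Write $X^\circ=X-(\operatorname{tr}X/d)I$, and let $\mathcal Dv=(Dv+Dv^\top)^\circ$ for a vector field $v$. For $d\ge3$, the kernel of $\mathcal D$ is the finite-dimensional space
$$\mathcal K=\{x\mapsto b+Wx+\gamma x+2(a\cdot x)x-|x|^2a:\ W^\top=-W\}.$$
Its elements generate the Möbius flows. We use the conformal Korn inequality of Reshetnyak (1970; 1994, Chapter 3). Let $d\ge3$ and $1<p<\infty$. Let $\mathcal U$ be an open set of diameter at most $R$ that is star-shaped with respect to a ball of radius $1/R$. Then every $v\in W^{1,p}(\mathcal U;\mathbb R^d)$ satisfies
$$\inf_{V\in\mathcal K}\|v-V\|_{W^{1,p}(\mathcal U)}\le C(d,p,R)\,\|\mathcal Dv\|_{L^p(\mathcal U)}.\tag{3}$$

## 3. Conformal tangent space alignment

In this section $\beta\ge4$. We construct a sparse matrix whose approximate null space determines the latent coordinates.

### 3.1. A linear equation

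Let $\mathcal Q$ be the span of $1$, the $d$ coordinate functions and $|x|^2$. Put $\mathcal E=\{\lambda q:q\in\mathcal Q\}$. This space has dimension $d+2$ and is spanned by the components of $\lambda\nu$.

The metric of the data manifold is $g=\lambda^2I$. For $\sigma=\lambda q$, the metric $\sigma^{-2}g=q^{-2}I$ has constant curvature wherever $q\ne0$. By the conformal transformation law (Besse, 1987, Theorem 1.159), its Ricci tensor equals $\operatorname{Ric}_g+(d-2)\sigma^{-1}\nabla_g^2\sigma$ plus a multiple of $g$. Hence, for every $\sigma\in\mathcal E$,
$$\nabla_g^2\sigma+\frac{\sigma}{d-2}\operatorname{Ric}_g\quad\text{is a multiple of }g\text{ at each point}.\tag{4}$$
The statement extends to the zeros of $q$ by continuity. This is the classical equation for Einstein scales (Brinkmann, 1925; Bailey et al., 1994). It involves only the geometry of the observed manifold.

### 3.2. Construction

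First retain a maximal $4\varepsilon$-separated subset of the observations. By (A2), the retained points satisfy (A3) with $7L\varepsilon$ in place of $\varepsilon$. For this method, we rename that value $\varepsilon$ and let $n$ count the retained points. The $x_i$ are now $c\varepsilon$-separated. Form local coordinates at radius $r=h=M\varepsilon$, where $M$ is a sufficiently large constant.

1. In each $N_i$, fit a quadratic $p$ to the pairs $(t_j,y_j)$ by least squares. With $p_{ab}$ its second derivatives, estimate the Ricci tensor by
$$R_{ab}=\sum_{k}(p_{ab}\cdot p_{kk}-p_{ak}\cdot p_{bk}).$$
2. Let $Q_i$ be the residual projection for regression over $N_i$ on
$$1-\frac{t^\top Rt}{2(d-2)},\qquad t,\qquad|t|^2 .$$
Extend $Q_i$ by zero outside $N_i$, and put $\Phi=\sum_iQ_i$.
3. Take orthonormal eigenvectors for the $d+2$ smallest eigenvalues of $\Phi$. Let $u_j\in\mathbb R^{d+2}$ be the $j$th row of the resulting matrix, scaled to unit length.
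4. Find a symmetric matrix $H$ of unit Frobenius norm that minimizes $\sum_j(u_j^\top Hu_j)^2$. Choose its sign so that it has one positive eigenvalue, and use its eigendecomposition to write $H=B^\top\Lambda B$. Return $z_j=\pi(Bu_j)$.

### 3.3. Convergence

Summing local residual projections is the alignment step of Zhang & Zha (2004). Ting & Jordan (2018) show that for affine regressors this sum, scaled by $h^{-4}$, acts as a Hessian penalty in the continuum limit. We need a finite-sample lower bound of the same kind. Our regressors include $|t|^2$, so only the trace-free part of the Hessian is penalized. Inequality (3) shows that this part suffices, and it does so without a boundary condition.

**Theorem 1.** *Assume (A1)–(A3) with $\beta\ge4$. The matrix $\Phi$ has $d+2$ eigenvalues at most $Ch^6$, and its other eigenvalues are at least $ch^4$. Step 4 is well defined, and some Möbius map $m$ satisfies*
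$$\frac1n\sum_j|m(z_j)-\iota(x_j)|^2\le C\varepsilon^2 .$$

The proof is in Appendix B. By (4), each function in $\mathcal E$ has local residuals of order $h^3$. A vector with small residuals can be interpolated by a function with small trace-free Hessian, so it lies near $\mathcal E$. The rows of the eigenvector matrix then lie near a linear image of the light cone, and Step 4 finds that cone.

## 4. An optimal construction

We return to the full sample and to any $\beta\ge2$. The second method works on patches whose radius $r$ is a small constant, independent of $\varepsilon$. Such a patch is close enough to flat that its conformal coordinates can be found by a contraction. It is also large enough that a bounded number of patches connects any two points.

### 4.1. Patches

Put $s=1/(20\sqrt d\,L^4)$. Fix a finite $s/4$-net of $B(0,1/2)$ containing zero. For each $b$ in this net, define the polytope
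$$K_b=\operatorname{conv}\big(\{0\}\cup(b+[-s,s]^d)\big)\subset B(0,1).$$
The cube $K_0$ serves in the interior, and the other polytopes reach the boundary.

For each such $K$, fix a maximal $\varepsilon$-separated set of *nodes* in $rK$. The pair $P=(i,K)$ is a *patch* if every node is within $3L\varepsilon$ of some $t_j$ with $j\in N_i$. Its *members* are the indices $j\in N_i$ with $t_j\in rK$. In particular, $i$ is a member.

At each node $a$, take a maximal $\varepsilon$-separated subset of the $t_j$ in $B(a,M_1\varepsilon)$, where $M_1$ is a large constant. Fit a polynomial $p_a$ of degree $\ell$ to the corresponding $y_j$ by least squares. The fitted surface and its metric are
$$\hat F=\sum_a\theta_ap_a,\qquad G=D\hat F^\top D\hat F .$$

### 4.2. Flattening a patch

We seek a map $u\mapsto u+v(u)$ on $K$ whose metric is proportional to $G(ru)$. For a matrix $X$, put $\Gamma(X)=(I+X)^\top(I+X)$. The failure of proportionality is
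$$\Delta_G(X)=\Gamma(X)-\frac{\operatorname{tr}\Gamma(X)}{\operatorname{tr}G}\,G=(X+X^\top)^\circ+\mathcal N_G(X),$$
where
$$\mathcal N_G(X)=(X^\top X)^\circ+\operatorname{tr}\Gamma(X)\Big(\frac Id-\frac G{\operatorname{tr}G}\Big).\tag{5}$$

Take a shape-regular triangulation of $K$ with simplices of diameter comparable to $\eta$. On each simplex, replace $G(ru)$ by its value at the barycenter. Let $\mathcal V$ be the convex set of continuous piecewise affine fields that satisfy $|Dv|\le\delta$ and are orthogonal to $\mathcal K$ in $L^2(K)$. Here $\delta$ is a small constant.

Set $p=d+1$ and $v_0=0$. Choose $v_{k+1}\in\mathcal V$ to minimize, within additive error $\eta$, the convex function
$$v\mapsto\|\mathcal Dv+\mathcal N_G(Dv_k)\|_{L^p(K)}.\tag{6}$$
Let $v$ be the result after $\lceil\log_2(1/\eta)\rceil$ iterations. Give each member $j$ the coordinates $z_j^P=t_j/r+v(t_j/r)$.

**Proposition 1.** *For suitable constants $\delta,r,M_1$, every patch $P$ has a Möbius map $m_P$ such that $|z_j^P-m_P(x_j)|\le C\eta$ for all its members. The Lorentz matrix $A_P$ of $m_P$ has norm at most $C$, and $c\le|Dm_P(x_j)|\le C$.*

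The derivative of $\hat F$ is only accurate to order $\varepsilon^{\beta-1}$. Its tangential error is removed by a change of parameter, and its normal error enters the metric quadratically. The same cancellation underlies the distance estimates of Arias-Castro & Chau (2020) and Aamari et al. (2023). It gives an element of $\mathcal V$ with $\Delta_G=O(\eta)$, and (3) shows that the iteration approaches this element.

### 4.3. Joining the patches

Call two patches *adjacent* if they share $d+2$ members whose lifts $\nu(z_j^P)$ have determinant at least $c_0$ in absolute value, in both patches. Here $c_0$ is a small constant. Let $Z_1,\dots,Z_{d+2}$ be these lifts in $P$, and write $g_{kl}=Z_k^\top\Lambda Z_l$. Let $W^P$ have columns $\alpha_kZ_k$, where
$$\alpha_1=\sqrt{\frac{g_{23}}{g_{12}g_{13}}},\qquad\alpha_k=\frac1{\alpha_1g_{1k}}\quad(k\ge2).\tag{7}$$
Define $W^{P'}$ from the same members of the adjacent patch $P'$. The transition from $P'$ to $P$ is $W^P(W^{P'})^{-1}$.

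By breadth-first search, choose a root patch that minimizes the depth needed to cover all sample points. For each $j$, choose a patch $P$ containing $j$ within that depth. Let $T$ be the product of the transitions along a shortest path from $P$ to the root, and return $z_j=\pi(T\nu(z_j^P))$.

**Theorem 2.** *Assume (A1)–(A3) with $d\ge3$ and $\beta\ge2$. The algorithm runs in time polynomial in $n$ and $D$, and*
$$\operatorname{err}(z,x)\le C\varepsilon^\beta .$$

Appendix C shows that each transition has error $O(\eta)$ and that the depth is bounded.

Two consequences follow by choosing $\varepsilon$. If the observations have noise of magnitude at most $\tau$, then using $\max(\varepsilon,\tau^{1/\beta})$ gives error $C(\varepsilon^\beta+\tau)$. Suppose instead that the data are noiseless and the $x_i$ are independent with any density at least $1/L$ on $\Omega$. By (1) and a union bound over a net, (A3) holds with $\varepsilon=C(\log n/n)^{1/d}$ with probability at least $1-1/n$. The error is then $O((\log n/n)^{\beta/d})$.

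## 5. Limits of recovery

The rate in Theorem 2 cannot be improved, even for noiseless observations of an isometric embedding.

**Theorem 3.** *Let $d\ge3$, $\beta\ge2$ and $D\ge d+1$, and let $L$ be sufficiently large in terms of $d$ and $\beta$. For every small $\varepsilon$, there are two configurations $x,x'$ that satisfy (A1)–(A3) and produce identical noiseless observations. Every output $z$ satisfies*
$$\max\{\operatorname{err}(z,x),\operatorname{err}(z,x')\}\ge c\varepsilon^\beta .$$

The proof, in Appendix D, corrugates a cylinder between the sample points. It adapts the lower bound constructions for distances in Arias-Castro & Chau (2020) and Aamari et al. (2023). The corrugation lengthens one latent direction, and a cross-ratio shows that no Möbius map undoes the change.

The restriction $d\ge3$ is also needed. Let $d=2$ and $\Omega=[-1,1]^2\subset\mathbb C$, and put $q(x)=x+x^3/100$. This map is conformal and bi-Lipschitz on $\{|x|<3\}$. The observations $y_i=x_i$ arise both from the latent points $x_i$ with $f=\mathrm{id}$ and from the latent points $q(x_i)$ with $f=q^{-1}$. The absolute cross-ratio
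$$\operatorname{cr}(a_1,a_2,a_3,a_4)=\frac{|a_1-a_2|\,|a_3-a_4|}{|a_2-a_3|\,|a_4-a_1|}$$
of $(0,1,-1,\sqrt{-1})$ is $\sqrt2/2$, and it becomes $\sqrt{2.0002}/1.98$ under $q$. Möbius maps preserve cross-ratios. If the sample contains these four points, the worst-case error therefore stays bounded below as $\varepsilon\to0$.

## 6. Discussion

In dimension three or more, the geometry of the data manifold determines the conformal factor up to finitely many parameters. The sampling density is then unnecessary. For $\beta=2$, the resulting rate equals the known optimal rate for isometric embeddings of convex sets.

Several questions remain. Theorem 3 concerns worst-case samples, and we do not claim that $(\log n/n)^{\beta/d}$ is optimal for independent ones. The optimal algorithm solves large convex programs, while the spectral method uses a matrix with $O(n)$ nonzero entries. It would be useful to reach the optimal rate with a sparse eigenproblem. Finally, independence of the latent coordinates gives identifiability results for conformal mixing maps (Buchholz et al., 2022). Theorem 2 reduces the estimation of such sources to a search over the Möbius group.

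## References

Aamari, E., Berenfeld, C., and Levrard, C. Optimal reach estimation and metric learning. *Annals of Statistics*, 51(3), 2023.

Arias-Castro, E. and Chau, P. A. Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478, 2020.

Arias-Castro, E., Javanmard, A., and Pelletier, B. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *Journal of Machine Learning Research*, 21, 2020.

Bailey, T. N., Eastwood, M. G., and Gover, A. R. Thomas's structure bundle for conformal, projective and related structures. *Rocky Mountain Journal of Mathematics*, 24(4), 1994.

Berry, T. and Sauer, T. Local kernels and the geometric structure of data. *Applied and Computational Harmonic Analysis*, 40(3), 2016.

Besse, A. L. *Einstein Manifolds*. Springer, 1987.

Brinkmann, H. W. Einstein spaces which are mapped conformally on each other. *Mathematische Annalen*, 94, 1925.

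Buchholz, S., Besserve, M., and Schölkopf, B. Function classes for identifiable nonlinear independent component analysis. In *NeurIPS*, 2022.

de Silva, V. and Tenenbaum, J. B. Global versus local methods in nonlinear dimensionality reduction. In *NIPS*, 2002.

Donoho, D. L. and Grimes, C. Hessian eigenmaps: Locally linear embedding techniques for high-dimensional data. *Proceedings of the National Academy of Sciences*, 100(10), 2003.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Reshetnyak, Yu. G. Estimates for certain differential operators with finite-dimensional kernel. *Siberian Mathematical Journal*, 11, 1970.

Reshetnyak, Yu. G. *Stability Theorems in Geometry and Analysis*. Kluwer, 1994.

Ross, B. L. and Cresswell, J. C. Tractable density estimation on learned manifolds with conformal embedding flows. In *NeurIPS*, 2021.

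Sha, F. and Saul, L. K. Analysis and extension of spectral methods for nonlinear dimensionality reduction. In *ICML*, 2005.

Tenenbaum, J. B., de Silva, V., and Langford, J. C. A global geometric framework for nonlinear dimensionality reduction. *Science*, 290(5500), 2000.

Ting, D. and Jordan, M. I. On nonlinear dimensionality reduction, linear smoothing and autoencoding. arXiv:1803.02432, 2018.

Zhang, Z. and Zha, H. Principal manifolds and nonlinear dimensionality reduction via tangent space alignment. *SIAM Journal on Scientific Computing*, 26(1), 2004.

# Appendices

## A. Local coordinates and local regression

**Proof of Lemma 1.** The constants in this proof are independent of $r$ and $M_0$. Note that $\eta\le\varepsilon^2\le r^2$. Write $\lambda_i=\lambda(x_i)$ and $Df(x_i)=\lambda_iV$, where $V$ has orthonormal columns. For $j\in N_i$, assumption (A2) gives $|x_j-x_i|\le4Lr$ and
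$$y_j-y_i=\lambda_iV(x_j-x_i)+O(r^2).\tag{8}$$

By (1), the set $\Omega\cap B(x_i,r/L)$ contains a ball of radius $cr$. This ball has a point at distance at least $cr$ from any proper affine subspace. For large $M_0$, we can thus choose $d$ sample points successively, each at distance at least $cr/2$ from the affine span of $x_i$ and the earlier ones. They lie within $r/L+\varepsilon$ of $x_i$ and so belong to $N_i$.

The maximal volume in the definition of $U$ is therefore at least $c'r^d$. The selected vectors have length at most $3r$, so their matrix has least singular value at least $c''r$. By (8), $V=UO+O(r)$ for some orthogonal matrix $O$.

On $B(x_i,5Lr)\subset\Omega^+$, consider $x\mapsto U^\top(f(x)-y_i)$. Its derivative is $\lambda_iO+O(r)$, and its value at $x_i$ is $O(\eta)$. For small $r$ it is bi-Lipschitz, and its image contains $B(0,4r)$. Let $\chi$ be its inverse there. The inverse function theorem gives (a) and (b). The map sends $x_j$ to within $\eta$ of $t_j$, which gives (c).

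Under the hypothesis of (d), $|y_j-F(t)|\le\eta+2L\varepsilon\le3L\varepsilon$. Hence
$$|y_j-y_i|\le3L\varepsilon+2r(1+C_0r)+C_0\eta\le3r$$
for large $M_0$. Applying $U^\top$ to $y_j-F(t)$ proves (d). ∎

**Proof of Lemma 2.** Rescale to $R=1$. By applying unit linear functionals, it suffices to prove the first claim for scalar $p$. Let $\|p\|$ be the supremum over the large ball. Norms on polynomials of bounded degree are equivalent, so $\|p\|$ controls all derivatives and is controlled by the supremum over the small ball. Density then gives $\|p\|\le C\max_{\mathcal T}|p|+Cc\|p\|$. For small $c$, the last term is absorbed.

For the second claim, let $p_0$ be the Taylor polynomial of $F$ at $a$. Its residuals are $O(R^\alpha)$. There are boundedly many points, so the least squares residuals are also $O(R^\alpha)$. Apply the first claim to $p-p_0$ and Taylor's theorem to $p_0-F$. ∎

## B. Convergence of conformal tangent space alignment

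**Proof of Theorem 1.** For $\sigma=\lambda q\in\mathcal E$, let $\|\sigma\|=\|q\|$ be the Euclidean norm of the coefficients of $q$. We also regard $\sigma$ as a vector in $\mathbb R^n$, with Euclidean norm $|\sigma|$.

By separation, the sets $N_i$ have bounded size and bounded overlap, and $n\asymp h^{-d}$. The sample is $\varepsilon$-dense in a ball of radius $1/L$. Comparison with the integral over that ball shows that, for any polynomial of degree at most four,
$$\frac1n\sum_jq(x_j)^2\asymp\|q\|^2.\tag{9}$$
In particular, $|\sigma|^2\asymp n\|\sigma\|^2$.

*Step 1: local residuals.* By (1) and Lemma 1, the $t_j$ are $O(\varepsilon)$-dense in a ball of radius $ch$. For large $M$, Lemma 2 with $k=2$ and $\alpha=3$ gives $D^2p=D^2F(0)+O(h)$.

Lemma 1 also gives $U^\top D^2F=0$ and $DF=U+O(h)$. In the coordinates $t$, the metric is therefore $I+O(h)$. Its Christoffel symbols are $(DF^\top DF)^{-1}DF^\top D^2F=O(h)$, and the second fundamental form is $D^2F+O(h)$. The Gauss equation yields $R=\operatorname{Ric}_g(0)+O(h)$.

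For $\sigma\in\mathcal E$, equation (4) now gives a scalar $\gamma$ with
$$D^2(\sigma\circ\chi)(0)=-\frac{\sigma(\chi(0))}{d-2}R+\gamma I+O(h\|\sigma\|).$$
Since $\beta\ge4$, the second derivative of $\sigma\circ\chi$ is $C\|\sigma\|$-Lipschitz. Taylor's theorem and Lemma 1(c) imply
$$|Q_i\sigma|\le Ch^3\|\sigma\|.\tag{10}$$
Thus $\sigma^\top\Phi\sigma\le Ch^6|\sigma|^2$ on $\mathcal E$, which bounds the first $d+2$ eigenvalues.

Let $Q_i^0$ be the residual projection for regression on $\mathcal E$ over $N_i$. Lemma 2, applied in the latent coordinates, shows that the restriction of $\sigma$ to $N_i$ has norm at least $ch^2\|\sigma\|$. These restrictions therefore form a space of dimension $d+2$. By (10), each unit vector in it is within $Ch$ of the span of our $d+2$ regressors. The two spaces have the same dimension, and
$$\|Q_i-Q_i^0\|\le Ch.\tag{11}$$

*Step 2: a discrete rigidity estimate.* Fix $v\in\mathbb R^n$. Let $\sigma_i=\lambda q_i\in\mathcal E$ be its least squares fit on $N_i$. Put $e_i=|Q_i^0v|$ and $e^2=\sum_ie_i^2$. We claim that some $\bar\sigma\in\mathcal E$ satisfies
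$$\sum_i\|\sigma_i-\bar\sigma\|^2+|v-\bar\sigma|^2\le Ch^{-4}e^2.\tag{12}$$

If $|x_i-x_k|\le3\varepsilon$, then $N_i\cap N_k$ contains every sample point in $B(x_i,h/L)$. At these points $|q_i-q_k|\le C(e_i+e_k)$. By (1) and Lemma 2,
$$|D^j(q_i-q_k)|\le Ch^{-j}(e_i+e_k)\quad\text{on }B(x_i,\varepsilon).$$
Let $w=\sum_k\theta_{x_k}q_k$, using (2), and let $\bar e_i=\max\{e_k:|x_k-x_i|\le3\varepsilon\}$. Then $\sum_i\bar e_i^2\le Ce^2$, and
$$|D^j(w-q_i)|\le Ch^{-j}\bar e_i\quad\text{on }\Omega\cap B(x_i,\varepsilon),\qquad j\le2.\tag{13}$$
These balls cover $\Omega$, and $\mathcal D\nabla q_i=0$. Hence $\|\mathcal D\nabla w\|_{L^2(\Omega)}\le C\zeta$, where $\zeta=h^{d/2-2}e$.

Take a maximal $1/(4L)$-separated subset of $\Omega_0$. For each of its boundedly many points $a$, let $\mathcal U_a$ be the union of the interiors of those sets $\operatorname{conv}(\{x\}\cup B(a,1/(2L)))$ that lie in $\Omega$. This open set is star-shaped with respect to a ball of fixed radius.

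By (3), $\nabla w$ is within $C\zeta$ of some $V\in\mathcal K$ in $W^{1,2}(\mathcal U_a)$. Since $D^2w$ is symmetric, the antisymmetric part of $DV$ has norm at most $C\zeta$. The elements of $\mathcal K$ with symmetric derivative are exactly the fields $b+\gamma x$, which are the gradients of $\mathcal Q$. By finite dimensionality, $V$ is within $C\zeta$ of such a field. Poincaré's inequality then gives $q_a\in\mathcal Q$ with $\|w-q_a\|_{W^{2,2}(\mathcal U_a)}\le C\zeta$.

When $|a-a'|\le1/(2L)$, the sets $\mathcal U_a$ and $\mathcal U_{a'}$ share a ball of fixed radius, so $\|q_a-q_{a'}\|\le C\zeta$. Since $\Omega_0$ is connected, these pairs form a connected graph. A single $\bar q\in\mathcal Q$ therefore satisfies
$$\|w-\bar q\|_{W^{2,2}(\mathcal U)}\le C\zeta,\qquad\mathcal U=\bigcup_a\mathcal U_a .$$

By (A1), each set $\mathcal U\cap B(x_i,\varepsilon)$ has volume at least $ch^d$. The coefficients of a quadratic are controlled by its value and first two derivatives at any point of $\Omega$. Integrating over these sets and using (13) gives
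$$\sum_i\|q_i-\bar q\|^2\le Ch^{-d}\zeta^2+Ch^{-4}e^2\le Ch^{-4}e^2 .$$
Put $\bar\sigma=\lambda\bar q$. The bound $|v_i-\bar\sigma(x_i)|\le e_i+C\|\sigma_i-\bar\sigma\|$ completes the proof of (12).

*Step 3: the spectrum.* On $N_i$ we have $v=\sigma_i+Q_i^0v$. Equations (10) and (11) give $|Q_iv|\ge e_i/2-Ch^3\|\sigma_i\|$. By (9) and (12), $\sum_i\|\sigma_i\|^2\le C|v|^2+Ch^{-4}e^2$. Therefore
$$e^2\le Cv^\top\Phi v+Ch^6|v|^2+Ch^2e^2 .$$
Absorbing the last term and applying (12) yields
$$\operatorname{dist}(v,\mathcal E)^2\le Ch^{-4}v^\top\Phi v+Ch^2|v|^2.\tag{14}$$
Taking $v\perp\mathcal E$ proves that the remaining eigenvalues are at least $ch^4$. Equation (14) also places each of the bottom $d+2$ unit eigenvectors within $Ch$ of $\mathcal E$.

*Step 4: the cone.* The projections of these eigenvectors onto $\mathcal E$ are nearly orthonormal. Let $Z_j$ be $\sqrt n$ times the $j$th row of the eigenvector matrix. By (9), there is a matrix $\Xi$ with $\|\Xi\|+\|\Xi^{-1}\|\le C$ such that
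$$\frac1n\sum_j|Z_j-\lambda(x_j)\Xi\nu(x_j)|^2\le Ch^2 .$$
Let $u_j^0=\Xi\nu(x_j)/|\Xi\nu(x_j)|$. The inequality
$$\big|a/|a|-b/|b|\big|\le2|a-b|/|b|\tag{15}$$
gives $n^{-1}\sum_j|u_j-u_j^0|^2\le Ch^2$.

Let $H_0$ be $\Xi^{-\top}\Lambda\Xi^{-1}$, scaled to unit Frobenius norm. Its quadratic form vanishes at every $u_j^0$. Comparing the minimizer $H$ with $H_0$ gives $n^{-1}\sum_j(u_j^{0\top}Hu_j^0)^2\le Ch^2$.

The only quadratic forms that vanish on the light cone are the multiples of $\Lambda$. Applying (9) to the polynomial $\nu^\top\Xi^\top H\Xi\nu$ thus gives $H=\pm H_0+O(h)$. The eigenvalues of $H_0$ are bounded away from zero, and exactly one is positive. So the sign rule selects $H=H_0+O(h)$, and $B$ exists and is bounded.

For some $\alpha\asymp1$, the matrix $X=\alpha B\Xi$ satisfies $Y:=\Lambda X^\top\Lambda X=I+O(h)$. Define $Y^{-1/2}$ by its power series. Since $Y^\top\Lambda=\Lambda Y$, the matrix $A=XY^{-1/2}=X+O(h)$ is Lorentz. Using (15) again,
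$$\frac1n\sum_j|z_j-\pi(A\nu(x_j))|^2\le Ch^2 .$$
The map $\iota(x)\mapsto\pi(A\nu(x))$ is Möbius for either sign of $A$, because changing the sign composes it with the antipodal map. Its inverse is $C$-Lipschitz, which proves the theorem. ∎

## C. Accuracy of the optimal construction

The polytopes depend only on $d$ and $L$. We choose $\delta$ first, then $r$, then $M_1$ and $c_0$, and finally the upper bound on $\varepsilon$. Constants written $C_1,C_2,\dots$ do not depend on $r$ or $\delta$.

### C.1. Proof of Proposition 1

*Step 1: the fitted surface.* Every point of $rK$ is within $4L\varepsilon$ of some $t_j$. For each node $a$, convexity implies that $rK\cap B(a,M_1\varepsilon/2)$ contains a ball of radius $cM_1\varepsilon$, with $c$ independent of $M_1$. The points used to fit $p_a$ are $5L\varepsilon$-dense in this ball.

For large $M_1$, Lemmas 1(c) and 2 apply to each $p_a$. Together with (2), they show that $e=\hat F-F$ satisfies
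$$|D^je|\le C\varepsilon^{\beta-j}\quad\text{on }rK,\qquad j=0,1,2.\tag{16}$$
In particular, $J=D\hat F$ is $C$-Lipschitz, and $|G-I|\le C_1r$ for small $\varepsilon$.

*Step 2: a change of parameter.* Put
$$J^+=G^{-1}J^\top,\qquad\psi=\mathrm{id}+J^+e,\qquad w=J^+De .$$
By (16), we have $\psi=\mathrm{id}+O(\eta)$ and $D\psi=I+w+O(\eta)$. Also $w$ is $C$-Lipschitz, and $w=O(\varepsilon^{\beta-1})$. Since $DF$ is Lipschitz and $2\beta-2\ge\beta$,
$$\begin{aligned}D(F\circ\psi)&=(J-De+O(\eta))(I+w+O(\eta))\\&=J-(I-JJ^+)De+O(\eta).\end{aligned}$$
Now $J^\top(I-JJ^+)=0$, so the terms linear in $De$ drop out of the Gram matrix. By conformality of $f$,
$$(\lambda\circ\chi\circ\psi)^2\,D(\chi\circ\psi)^\top D(\chi\circ\psi)=G+O(\eta).\tag{17}$$

*Step 3: a feasible approximate solution.* On $K$, define $\varphi(u)=S(\chi(\psi(ru)))/r$. Lemma 1(b) gives $\|\varphi-\mathrm{id}\|_{C^1(K)}\le C_2r$ for small $\varepsilon$.

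Fix an $L^2(K)$-orthonormal basis of $\mathcal K$. Let $V_\vartheta$ be the field with coefficient vector $\vartheta$, and let $\Pi v$ be the coefficients of the projection of $v$ onto $\mathcal K$. The time-one flow $m_\vartheta$ of $V_\vartheta$ is a Möbius map. For small $\vartheta$, it equals $\mathrm{id}+V_\vartheta+O(|\vartheta|^2)$ in $C^2(B(0,2))$.

Let $\mathcal I$ denote nodal interpolation on the triangulation. It changes a $C$-Lipschitz map by $O(\eta)$. Hence the continuous map
$$\vartheta\mapsto\vartheta-\Pi\big(\mathcal I(m_\vartheta\circ\varphi)-\mathrm{id}\big)$$
has norm at most $C_3(r+|\vartheta|^2)$. For small $r$ it sends the ball $|\vartheta|\le2C_3r$ into itself. By Brouwer's theorem it has a fixed point $\vartheta$. At this point, $v^*=\mathcal I(m_\vartheta\circ\varphi)-\mathrm{id}$ is orthogonal to $\mathcal K$.

By Step 2, $D(m_\vartheta\circ\varphi)$ is a $C$-Lipschitz function plus $O(\eta)$. It therefore varies by $O(\eta)$ on each simplex. Shape regularity gives
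$$I+Dv^*=D(m_\vartheta\circ\varphi)+O(\eta).$$
Thus $|Dv^*|\le C_4r$. Choose $r$ so that $C_1r\le\delta$ and $C_4r\le\delta$. Then $v^*\in\mathcal V$. Since $m_\vartheta$ and $S$ are conformal and $G$ is Lipschitz, (17) implies
$$|\mathcal Dv^*+\mathcal N_G(Dv^*)|=|\Delta_G(Dv^*)|\le C\eta.\tag{18}$$

*Step 4: contraction.* The projection onto $\mathcal K$ is bounded on $W^{1,p}(K)$. So (3) gives $\|v\|_{W^{1,p}}\le C_5\|\mathcal Dv\|_p$ whenever $v\perp\mathcal K$. By (5), if $|X|,|X'|,|G-I|\le\delta\le1/2$, then
$$|\mathcal N_G(X)-\mathcal N_G(X')|\le C_6\delta|X-X'| .$$
The triangle inequality, near-optimality in (6), and (18) yield
$$\begin{aligned}\|\mathcal D(v_{k+1}-v^*)\|_p&\le2\|\mathcal Dv^*+\mathcal N_G(Dv_k)\|_p+\eta\\&\le C\eta+2C_6\delta\|Dv_k-Dv^*\|_p .\end{aligned}$$
Choose $\delta\le1/(4C_5C_6)$. Then
$$\|v_{k+1}-v^*\|_{W^{1,p}}\le\tfrac12\|v_k-v^*\|_{W^{1,p}}+C\eta .$$
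The final iterate is within $C\eta$ of $v^*$ in $W^{1,p}(K)$. Since $p>d$, the same bound holds uniformly on $K$.

Finally, $\chi(\psi(t_j))=x_j+O(\eta)$ by Lemma 1(c). Hence $z_j^P=m_P(x_j)+O(\eta)$, where $m_P=m_\vartheta\circ(S/r)$. These maps range over a bounded subset of the Möbius group. Also $|Dm_P(x_j)|\asymp\lambda(x_i)/r$, which gives the remaining claims. ∎

### C.2. Proof of Theorem 2

*Step 1: a patch at every sample point.* Fix $i$, and take $a\in\Omega_0$ as in (A1) for $x_i$. Put
$$\mu_i=\frac r{4L\lambda(x_i)},\qquad x_i^*=x_i+\mu_i(a-x_i),\qquad b=\frac{S(x_i^*)}r,\qquad\kappa=\frac1{4L^2}.$$
Then $|b|\le1/2$, and $S(\Omega)$ contains the convex hull of zero and $rB(b,\kappa)$. Choose a net point $b'$ within $s/4$ of $b$. We may assume $C_0r\le s/8$.

Any $t\in rK_{b'}$ has the form $r\mu u$, where $0\le\mu\le1$ and $|u-b|\le s\sqrt d+s/4\le\kappa/4$. By Lemma 1(b),
$$S(\chi(t))-S(\chi(0))\in r\mu B(b,\kappa)\subset S(\Omega).$$
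So $\chi(t)$ is within $C\eta\le\varepsilon$ of $\Omega$, and hence within $2\varepsilon$ of a sample point. By Lemma 1(d), $P_i=(i,K_{b'})$ is a patch.

Put $\rho=sr/(4L)$. If $x_j\in B(x_i^*,\rho)$, then $|S(x_j)-rb|\le sr/4$, and Taylor expansion of $f$ at $x_i$ gives $j\in N_i$. Lemma 1(b,c) gives $|t_j-S(x_j)|\le sr/2$. Thus $|t_j-rb'|\le sr$, and $j$ is a member of $P_i$. In summary, $P_i$ contains $i$ and all sample points in $B(x_i^*,\rho)$.

*Step 2: bounded depth.* Let $\Omega_1$ be the union of $\Omega_0$ and the segments $[x_i^*,a]$ from Step 1. It is connected, and each of its points is the center of a ball of radius $r/(4L^3)$ in $\Omega$. Take a maximal $\rho/8$-separated subset of $\Omega_1$. It has boundedly many points, and linking those within distance $\rho/4$ gives a connected graph.

For each of these points $q$, choose a sample point $x_k$ within $\varepsilon$ of $q$. The chart at $k$ maps $rK_0$ into $B(x_k,r/(10L^3))\subset\Omega$. So $(k,K_0)$ is a patch by Lemma 1(d). The membership argument of Step 1, with $b=b'=0$, shows that it contains all sample points in $B(x_k,\rho)$.

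The patches of two linked points therefore share all sample points in a ball of radius $\rho/2$ inside $\Omega$. The same holds for $P_i$ and the patch of the point $q$ nearest to $x_i^*$.

In such a ball, take the center and the vertices of a concentric regular simplex of circumradius $\rho/4$. These $d+2$ points lie on no common sphere or hyperplane, so their lifts under $\nu$ have determinant at least $c$ in absolute value. The same is true of their nearest sample points. Proposition 1 gives
$$\nu(z_j^P)=\gamma_j^PA_P\nu(x_j)+O(\eta),\qquad c\le\gamma_j^P\le C.\tag{19}$$
Since $|\det A_P|=1$, the patches in question are adjacent when $c_0$ is small enough. Some root thus covers all sample points within bounded depth, and so does the root chosen by the algorithm.

*Step 3: transitions.* Consider any adjacent patches $P,P'$. The lifts used in (7) are bounded and have determinant at least $c_0$ in absolute value. The underlying points are consequently separated, so $g_{kl}\ge c$ for $k\ne l$. In this range, the normalization (7) is Lipschitz. Its output is unchanged by positive rescaling of any $Z_k$, and it commutes with Lorentz matrices.

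Let $W$ be the normalized matrix of the true lifts $\nu(x_j)$. By (19),
$$W^P=A_PW+O(\eta),\qquad W^{P'}=A_{P'}W+O(\eta).$$
These matrices and their inverses are bounded. Hence the transition equals $A_PA_{P'}^{-1}+O(\eta)$.

Along a path of bounded length to the root $P_0$, the product is $T=A_{P_0}A_P^{-1}+O(\eta)$. By (19) and (15),
$$z_j=\pi(A_{P_0}\nu(x_j))+O(\eta).$$
Applying the $C$-Lipschitz Möbius map induced by $A_{P_0}^{-1}$ proves the error bound.

*Step 4: running time.* There are $O(n)$ candidate patches, and each matrix $U$ is found by examining at most $n^d$ tuples. Since $n\ge c\varepsilon^{-d}$, each program (6) has $O(\eta^{-d})=O(n^\beta)$ variables and simplices.

In nodal coordinates on the subspace orthogonal to $\mathcal K$, the set $\mathcal V$ contains a ball about zero of inverse polynomial radius. It also lies in a ball of polynomial radius. The objective and constraints are explicit convex functions, so the ellipsoid method reaches accuracy $\eta$ in polynomial time (Grötschel et al., 1988).

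There are $O(\log n)$ iterations per patch. Each adjacency test examines at most $n^{d+2}$ tuples. The remaining steps are least squares fits, graph searches and products of matrices of fixed size. ∎

## D. The lower bound

**Proof of Theorem 3.** Let $a=1/\lceil\sqrt d/\varepsilon\rceil$ and $\Omega=[-1,1]^d$. Let the $x_i$ be the points of $a\mathbb Z^d\cap\Omega$. Write $x=(\xi,\bar x)\in\mathbb R\times\mathbb R^{d-1}$, and define
$$f(\xi,\bar x)=(\cos\xi,\ \sin\xi,\ \bar x),$$
padded with zeros if $D>d+1$.

For the second configuration, put $w(\theta)=a^\beta\sin^2(\pi\theta/a)$. Consider the curve $\gamma(\theta)=(1+w(\theta))(\cos\theta,\sin\theta)$ for $|\theta|<2$. Its arc length is
$$l(\theta)=\int_0^\theta\sqrt{(1+w)^2+w'^2}\,.$$
The integrand has period $a$ and lies between $1+w$ and $1+w+w'^2/2$. Since $\beta\ge2$, for integers $k$ we have
$$l(ka)=(1+\kappa)ka,\qquad a^\beta/2\le\kappa\le Ca^\beta .$$

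Obtain $\Omega'$ and $x_i'$ by multiplying the first coordinate by $1+\kappa$, and set
$$\tilde f(\xi,\bar x)=\big(\gamma(l^{-1}(\xi)),\ \bar x\big).$$
Since $w(ka)=0$, we have $\tilde f(x_i')=f(x_i)$ for all $i$.

Both maps are isometric immersions. The bounds $|w^{(j)}|\le C_ja^{\beta-j}$ show that $\gamma$ has bounded $C^\beta$ norm. Its speed is close to one, so its arc length parametrization also has bounded $C^\beta$ norm. As a $C^1$-small perturbation of a circular arc of angle four, it is uniformly bi-Lipschitz. Both domains are boxes, and both samples have covering radius at most $(1+\kappa)a\sqrt d/2\le\varepsilon$. Thus (A1)–(A3) hold for both configurations when $L$ is large enough.

The sample points $0,\ e_1,\ e_1+e_2,\ e_2$ have cross-ratio $1$. The corresponding points of the second configuration have cross-ratio $(1+\kappa)^2$. The cross-ratio is preserved by $\iota$ and by Möbius maps, and it is Lipschitz near these well-separated quadruples.

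Suppose an output $z$ has error less than $t$ for both configurations, with $t$ small. Then its cross-ratio on these four indices is within $Ct$ of both $1$ and $(1+\kappa)^2$. It follows that $t\ge c\kappa\ge c'\varepsilon^\beta$. ∎
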